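# A short pathwise proof of convergence for the streaming computation of weak barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cazelles, Tobar and Fontbona introduced weak barycenters of probability distributions, together with a stochastic algorithm that computes them from a stream of measures. Their main convergence theorem states that, under a moment assumption and an assumption on fixed points, the iterates are almost surely relatively compact and accumulate only at weak barycenters. We give a short proof of this theorem. After centering, the algorithm is a relaxed projection method onto sets that all contain $\delta_0$, and it can be analysed along each realisation of the stream with one Hilbert space inequality. The proof uses no measurable selection, no regularity or stability of transport maps, and no quasi-martingales. It needs neither of the two assumptions, and it shows that the whole sequence converges.

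## 1 Introduction

Optimal transport (OT) provides a geometric way of averaging probability distributions, the Wasserstein barycenter [1]. Replacing OT by optimal weak transport (OWT) [13] leads to the *weak barycenter* of Cazelles, Tobar and Fontbona [9], which retains the features common to the input distributions. To compute it for a population $\mathbb Q$ of measures, they proposed to sample one measure at a time from $\mathbb Q$ and to move the current estimate a small step along the corresponding OWT map.

Our goal is to simplify the proof that this algorithm converges [9, Th. 4]. The original proof, the only one we know of, adapts the analysis of stochastic gradient descent in Wasserstein space [6]. It has three parts:

- joint measurability of the OWT maps, by measurable selection and differentiation of measures;
- continuity of the objective and of the norm of its formal gradient, by the stability of OWT, the Lipschitz regularity of OWT maps, Skorohod's representation and the Arzelà–Ascoli theorem;
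- a quasi-martingale argument.

It assumes a uniform bound on moments of order $2+\epsilon$, and that every solution of a fixed-point equation is a weak barycenter.

We follow the distance to a solution instead of the value of the objective. The means of the iterates are weighted averages of independent vectors and are treated separately. For the centered iterates, the variance drops at each step by at least the step size times the current OWT cost. These drops are summable, so over a late time window of total step size about one the iterate hardly moves. During that window the stream visits any given neighbourhood of any given measure $\nu$ in the support of $\mathbb Q$. This forces the centered OWT cost to $\nu$ to vanish, and convergence follows.

Besides basic properties of the Wasserstein space, the proof relies only on the Hilbert projection theorem, Strassen's theorem and Kolmogorov's criterion for series of independent variables. The same lemmas give, in a few lines each, the other two theorems proved in [9]: the latent variable representation and the continuity of the fixed-point map.

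**Organisation of the paper.** Sec. 2 presents two lemmas on OWT and discusses earlier work. Sec. 3 describes the set of weak barycenters. Sec. 4 treats the algorithms and states the main result, Theorem 1. Sec. 5 concludes. Proofs are in the Appendix. The complete proof of Theorem 1 consists of Lemmas 1–3, Proposition 1 and three steps in Appendix C. It assumes no result of [9].

## 2 Background: optimal weak transport and projection methods

Let $\mathcal P_2=\mathcal P_2(\mathbb R^d)$ be the space of probability measures with finite second moment, endowed with the Wasserstein distance $W_2$. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The mean of $\mu$ is $m(\mu)$, and $\hat\mu$ is the translate of $\mu$ with mean zero. Centering a random vector does not increase its norm, so $W_2(\hat\mu,\hat\nu)\le W_2(\mu,\nu)$.

The convex order $\eta\le_c\nu$ means that $\int\phi\,d\eta\le\int\phi\,d\nu$ for all convex $\phi:\mathbb R^d\to[0,\infty)$. For $\nu\in\mathcal P_2$, the inequality extends by truncation to all real convex functions. In particular, $\eta\in\mathcal P_2$ and $m(\eta)=m(\nu)$.

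**Optimal weak transport.** For $\mu,\nu\in\mathcal P_2$, the OWT cost is

$$
V(\mu|\nu)=\inf_{X\sim\mu,\ Y\sim\nu}\big\|X-\mathbb E(Y|X)\big\|^2, \tag{1}
$$

where the infimum runs over all couplings. The map $x\mapsto\mathbb E(Y|X=x)$ is the *barycentric projection* of the coupling.

**Lemma 1.** *Let $\mu,\nu\in\mathcal P_2$. Optimal couplings in Eq. (1) exist, and they all have the same barycentric projection $S=S_\mu^\nu\in L^2(\mu;\mathbb R^d)$. One has $S\#\mu\le_c\nu$, and $V(\mu|\nu)=0$ if and only if $\mu\le_c\nu$. Moreover, if $X\sim\mu$ and $Z$ is a random vector on the same space with $\mathrm{law}(Z)\le_c\nu$, then*

$$
\mathbb E\langle X-S(X),\,S(X)-Z\rangle\ge0, \tag{2}
$$

*and, for every $\gamma\in[0,1]$,*

$$
\|(1-\gamma)X+\gamma S(X)-Z\|^2\le\|X-Z\|^2-\gamma V(\mu|\nu). \tag{3}
$$

**Lemma 2.** *For $\mu,\nu,\mu',\nu'\in\mathcal P_2$,*

$$
V(\mu|\nu)=|m(\mu)-m(\nu)|^2+V(\hat\mu|\hat\nu),\qquad S_\mu^\nu(x)=m(\nu)+S_{\hat\mu}^{\hat\nu}\big(x-m(\mu)\big), \tag{4}
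$$

$$
V(\mu|\nu)^{1/2}\le W_2(\mu,\mu')+V(\mu'|\nu')^{1/2}+W_2(\nu',\nu). \tag{5}
$$

*In particular, $V$ is continuous.*

Both lemmas are known, and we prove them in Appendix A to keep the argument self-contained. The description of OWT as a projection is due to [2, 12], see also [5]. Eq. (2) and the Hilbert space viewpoint appear in Alfonsi and Jourdain [3, Eq. (2.2) and Rem. 2.8]. They, and Kim, Kim and Natale [14], use this viewpoint to show that $\mu\mapsto S_\mu^\nu\#\mu$ is non-expansive. Centering is used in [9, Prop. 2] and [3, Prop. 2.1], and Eq. (5) is due to [15].

**Projection methods.** Eq. (3) says that a relaxed projection does not increase the distance to any feasible point. This property, called Fejér monotonicity, is the standard tool for convex feasibility problems [7]. It has been used with randomly sampled constraints [19, 20] and for fixed-point iterations in Wasserstein space [8, 18]. Our other device, cutting time into windows of comparable total step size, is classical in stochastic approximation [17].

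One could also lift the algorithm to $L^2$ and appeal to the theory of stochastic quasi-Fejér sequences [10]. That route needs measurability of the iterates and an almost-supermartingale theorem. Without a further argument it gives only weak convergence in $L^2$, which does not imply convergence of laws.

## 3 Weak barycenters and latent variables

### 3.1 Definition and characterisation

Throughout, $\mathbb Q$ is a Borel probability measure on $\mathcal P_2$ with $\int W_2^2(\delta_0,\nu)\,d\mathbb Q(\nu)<\infty$.

**Definition 1** ([9]). A *weak barycenter* of $\mathbb Q$ is a minimiser over $\mathcal P_2$ of $\mu\mapsto\int V(\mu|\nu)\,d\mathbb Q(\nu)$.

A finite family corresponds to $\mathbb Q=\sum_{i=1}^n\lambda_i\delta_{\nu_i}$, where we discard measures of weight zero. Multi-marginal and dual formulations of that case are studied in [16].

Let $\Sigma$ be the support of $\mathbb Q$. It has full measure because $\mathcal P_2$ is separable. Set

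$$
\bar m=\int m(\nu)\,d\mathbb Q(\nu),\qquad \mathcal B=\{\eta\in\mathcal P_2:\ \eta\le_c\hat\nu\ \text{ for all }\nu\in\Sigma\}.
$$

The elements of $\mathcal B$ are centered, and $\delta_0\in\mathcal B$ by Jensen's inequality. The following is the population version of [9, Prop. 2].

**Proposition 1.** *A measure $\mu\in\mathcal P_2$ is a weak barycenter of $\mathbb Q$ if and only if $m(\mu)=\bar m$ and $\hat\mu\in\mathcal B$.*

### 3.2 The latent variable representation

Proposition 1 and Eq. (4) give [9, Th. 2] at once.

**Corollary 1.** *Let $\mu$ be a weak barycenter of $\mathbb Q$. For each $\nu\in\Sigma$, one has $\hat\mu\le_c\hat\nu$ and $S_\mu^\nu(x)=x+m(\nu)-m(\mu)$, $\mu$-a.e. For a finite family, there are $X\sim\mu$ and $Y_i\sim\nu_i$ on one probability space such that*

$$
Y_i=X+(\mathbb EY_i-\mathbb EX)+\bar Y_i,\qquad \bar Y_i=Y_i-\mathbb E(Y_i|X).
$$

## 4 Algorithms via relaxed projections

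Both algorithms of [9] are handled by the following deterministic criterion.

**Lemma 3.** *Let $(\rho_k)_k\subset\mathcal P_2$ satisfy:*

*(i) $k\mapsto W_2(\rho_k,\eta)$ is non-increasing for every $\eta\in\mathcal B$;*

*(ii) $V(\rho_k|\hat\nu)\to0$ for every $\nu\in\Sigma$.*

*Then $(\rho_k)_k$ converges in $W_2$ to an element of $\mathcal B$.*

### 4.1 Weak barycenter of a finite family

For a finite family, the algorithm iterates the map $G(\mu)=\big(\sum_i\lambda_iS_\mu^{\nu_i}\big)\#\mu$. In [9, Th. 3 and Prop. 5], it is shown that $G$ is continuous and that limit points of the iterates are fixed points of $G$. The next statement contains both results.

**Proposition 2.** *The map $G$ is $1$-Lipschitz for $W_2$. For every $\mu_0\in\mathcal P_2$, the sequence $\mu_{k+1}=G(\mu_k)$ converges in $W_2$ to a weak barycenter. In particular, every fixed point of $G$ is a weak barycenter.*

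### 4.2 Weak barycenter of a population

Let $\nu^0,\nu^1,\dots$ be independent with law $\mathbb Q$, and let the deterministic steps $\gamma_k>0$ satisfy

$$
\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty. \tag{6}
$$

The streaming algorithm is

$$
\mu_{k+1}=\big[(1-\gamma_k)\,\mathrm{id}+\gamma_kS_{\mu_k}^{\nu^k}\big]\#\mu_k,\qquad k\ge0. \tag{7}
$$

**Theorem 1.** *Assume Eq. (6). On an event of probability one, for every $\mu_0\in\mathcal P_2$, the sequence $(\mu_k)_k$ in Eq. (7) converges in $W_2$ to a weak barycenter of $\mathbb Q$.*

In particular, $(\mu_k)_k$ is a.s. relatively compact and all its limit points are weak barycenters. This is the conclusion of [9, Th. 4], which is obtained there under two further assumptions:

**(A)** For some $\epsilon,R>0$, the moments of order $2+\epsilon$ of $\mu_0$ and of $\mathbb Q$-almost every $\nu$ are at most $R$.

**(B)** Every solution $\mu$ of the following equation is a weak barycenter:

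$$
x=\int S_\mu^\nu(x)\,d\mathbb Q(\nu)\quad\text{for }\mu\text{-a.e. }x. \tag{8}
$$

Although we do not use (B), it always holds. As in [9], Eq. (8) is understood for a jointly measurable version of $(x,\nu)\mapsto S_\mu^\nu(x)$.

**Proposition 3.** *A measure $\mu\in\mathcal P_2$ solves Eq. (8) if and only if it is a weak barycenter of $\mathbb Q$.*

## 5 Discussion

The proof is short because, once the means are removed, all the costs $V(\cdot|\hat\nu)$ have the common zero $\delta_0$. Sampling noise therefore never increases the distance from the centered iterate to a solution, and no expectation of a function of the iterates has to be taken. Classical Wasserstein barycenters have no such common zero in general, so the argument does not replace that of [6].

Theorem 1 gives no rate and does not say which weak barycenter is selected. The limit may depend on the initial measure and on the stream. For instance, a Dirac initialisation always leads to $\delta_{\bar m}$.

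## Appendix A. Classical tools and proofs of Section 2

We use the following textbook results.

- **Strassen's theorem** [21]. If $\eta\le_c\nu$ in $\mathcal P_2$, there is a probability kernel $\kappa$ with $\int\kappa_z\,d\eta(z)=\nu$ and $m(\kappa_z)=z$ for $\eta$-a.e. $z$.
- **The Wasserstein space** [4, Sec. 7.1]. The metric space $(\mathcal P_2,W_2)$ is separable, and optimal couplings for $W_2$ exist. A set $K\subset\mathcal P_2$ is relatively compact if $\sup_{\eta\in K}\int_{|x|^2\ge R}|x|^2d\eta\to0$ as $R\to\infty$.
- **Kolmogorov's criterion** [11, Sec. 2.5]. A series of independent centered real random variables with summable variances converges a.s.

**Proof of Lemma 1.** Let

$$
C=\{T\in L^2(\mu;\mathbb R^d):\ T\#\mu\le_c\nu\}.
$$

This set contains the constant $m(\nu)$. It is convex and closed, because for convex $\phi\ge0$ the functional $T\mapsto\int\phi(T)\,d\mu$ is convex and, by Fatou's lemma, lower semicontinuous.

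If $X\sim\mu$ and $\mathrm{law}(Z)\le_c\nu$, the conditional Jensen inequality shows that $T_Z:x\mapsto\mathbb E(Z|X=x)$ belongs to $C$. In particular, $C$ contains the barycentric projection of every coupling of $\mu$ and $\nu$. Conversely, let $T\in C$ and let $\kappa$ be a Strassen kernel from $T\#\mu$ to $\nu$. Then $\mu(dx)\kappa_{T(x)}(dy)$ couples $\mu$ and $\nu$ and has barycentric projection $T$.

Thus Eq. (1) is the problem of projecting $\mathrm{id}$ onto $C$ in $L^2(\mu;\mathbb R^d)$. It has a unique solution $S\in C$, and its value is zero exactly when $\mathrm{id}\in C$. The projection satisfies $\langle\mathrm{id}-S,S-T\rangle_{L^2(\mu)}\ge0$ for all $T\in C$. Taking $T=T_Z$ gives Eq. (2).

Finally, put $U=X-S(X)$. Eq. (2) reads $\mathbb E\langle U,X-Z\rangle\ge\|U\|^2=V(\mu|\nu)$. Hence

$$
\|X-\gamma U-Z\|^2\le\|X-Z\|^2-\gamma(2-\gamma)V(\mu|\nu),
$$

which implies Eq. (3). ∎

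**Proof of Lemma 2.** Passing from $(X,Y)$ to $(\hat X,\hat Y)=(X-m(\mu),Y-m(\nu))$ is a bijection between couplings of $\mu,\nu$ and couplings of $\hat\mu,\hat\nu$. Moreover,

$$
X-\mathbb E(Y|X)=\big(m(\mu)-m(\nu)\big)+\big(\hat X-\mathbb E(\hat Y|\hat X)\big).
$$

The first term is constant and the second is centered, so they are orthogonal. This gives Eq. (4).

For Eq. (5), take a Markov chain $(X,X',Y',Y)$ whose consecutive pairs are optimal for $W_2(\mu,\mu')$, $V(\mu'|\nu')$ and $W_2(\nu',\nu)$. With $S'=S_{\mu'}^{\nu'}$, the Markov property gives $\mathbb E(Y'|X)=\mathbb E(S'(X')|X)$. Therefore

$$
X-\mathbb E(Y|X)=\mathbb E\big[(X-X')+(X'-S'(X'))+(Y'-Y)\,\big|\,X\big].
$$

Take norms and use that conditional expectation is a contraction of $L^2$. ∎

## Appendix B. Proofs of Section 3

**Proof of Proposition 1.** By Eq. (4),

$$
\int V(\mu|\nu)\,d\mathbb Q(\nu)=\int|m(\nu)-\bar m|^2d\mathbb Q(\nu)+|m(\mu)-\bar m|^2+\int V(\hat\mu|\hat\nu)\,d\mathbb Q(\nu).
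$$

The first term on the right is a finite constant. The other two are nonnegative and vanish at $\mu=\delta_{\bar m}$, so $\mu$ is a minimiser exactly when both vanish. Since $\nu\mapsto V(\hat\mu|\hat\nu)$ is continuous, the last term vanishes exactly when $V(\hat\mu|\hat\nu)=0$ for all $\nu\in\Sigma$. By Lemma 1, this means $\hat\mu\in\mathcal B$. ∎

**Proof of Corollary 1.** For $\nu\in\Sigma$, Proposition 1 gives $\hat\mu\le_c\hat\nu$, hence $S_{\hat\mu}^{\hat\nu}=\mathrm{id}$. The formula for $S_\mu^\nu$ is then Eq. (4). For a finite family, draw $X\sim\mu$, and draw each $Y_i$ given $X$ according to an optimal coupling for $V(\mu|\nu_i)$. Then $\mathbb E(Y_i|X)=S_\mu^{\nu_i}(X)=X+\mathbb EY_i-\mathbb EX$. ∎

## Appendix C. Proofs of Section 4

**Proof of Lemma 3.** Fix one $\nu\in\Sigma$ and let $\eta_k=S_{\rho_k}^{\hat\nu}\#\rho_k$. Then $\eta_k\le_c\hat\nu$ and $W_2^2(\rho_k,\eta_k)\le V(\rho_k|\hat\nu)\to0$. As in [12], the convex order gives compactness:

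$$
\int_{|x|^2\ge2R}|x|^2d\eta_k\le2\int(|x|^2-R)_+\,d\eta_k\le2\int(|x|^2-R)_+\,d\hat\nu\xrightarrow[R\to\infty]{}0.
$$

So $(\eta_k)_k$, and hence $(\rho_k)_k$, has a limit point $\eta$. By (ii) and the continuity of $V$, we have $\eta\in\mathcal B$. By (i), $W_2(\rho_k,\eta)$ is non-increasing. It tends to zero along a subsequence, so it tends to zero. ∎

**Proof of Theorem 1.** Let $\mathcal O$ be a countable base of open sets of $\mathcal P_2$. The coordinates of $m(\cdot)$ and the indicators $\mathbf 1_O$ belong to $L^2(\mathbb Q)$. By Eq. (6) and Kolmogorov's criterion, almost surely

$$
\sum_k\gamma_k\big(m(\nu^k)-\bar m\big)\quad\text{and}\quad\sum_k\gamma_k\big(\mathbf 1_O(\nu^k)-\mathbb Q(O)\big),\ \ O\in\mathcal O,\quad\text{all converge.} \tag{9}
$$

Also, almost surely every $\nu^k$ lies in $\Sigma$. Fix such a realisation and any $\mu_0\in\mathcal P_2$. The rest of the proof is deterministic.

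All iterates lie in $\mathcal P_2$ and $\gamma_k\to0$, so after dropping finitely many indices we may assume $\gamma_k\le1$. By Eq. (4), the recursion (7) splits into

$$
m(\mu_{k+1})=(1-\gamma_k)m(\mu_k)+\gamma_km(\nu^k),\qquad
\hat\mu_{k+1}=\big[(1-\gamma_k)\,\mathrm{id}+\gamma_kS_{\hat\mu_k}^{\hat\nu^k}\big]\#\hat\mu_k. \tag{10}
$$

By Proposition 1, it suffices to show that $m(\mu_k)\to\bar m$ and that $(\hat\mu_k)_k$ satisfies the two conditions of Lemma 3.

*Step 1: the means.* Let $r_k=\sum_{j\ge k}\gamma_j(m(\nu^j)-\bar m)$, which tends to zero by Eq. (9). The vectors $u_k=m(\mu_k)-\bar m+r_k$ satisfy $u_{k+1}=(1-\gamma_k)u_k+\gamma_kr_k$. By induction, for $k\ge n$,

$$
|u_k|\le|u_n|\prod_{j=n}^{k-1}(1-\gamma_j)+\sup_{j\ge n}|r_j|.
$$

The product tends to zero because $\sum_j\gamma_j=\infty$. Letting $k\to\infty$ and then $n\to\infty$ gives $u_k\to0$. Hence $m(\mu_k)\to\bar m$.

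*Step 2: condition (i).* Put $d_k=V(\hat\mu_k|\hat\nu^k)^{1/2}$. Any $\eta\in\mathcal B$ satisfies $\eta\le_c\hat\nu^k$. Applying Eq. (3) to a $W_2$-optimal coupling $(X,Z)$ of $\hat\mu_k$ and $\eta$ gives

$$
W_2^2(\hat\mu_{k+1},\eta)\le W_2^2(\hat\mu_k,\eta)-\gamma_kd_k^2.
$$

This proves (i). Summing over $k$ with $\eta=\delta_0$ also gives $\sum_k\gamma_kd_k^2<\infty$.

*Step 3: condition (ii).* Let $I_k$ be the shortest interval of integers starting at $k$ with $\sum_{j\in I_k}\gamma_j\ge1$. This sum is at most $2$, so by the Cauchy–Schwarz inequality,

$$
s_k:=\sum_{j\in I_k}\gamma_jd_j\le\Big(2\sum_{j\ge k}\gamma_jd_j^2\Big)^{1/2}\longrightarrow0.
$$

By Eq. (10), $W_2(\hat\mu_j,\hat\mu_{j+1})\le\gamma_jd_j$. Therefore $W_2(\hat\mu_k,\hat\mu_j)\le s_k$ for all $j\in I_k$.

Fix $\nu\in\Sigma$ and $\varepsilon>0$. Choose $O\in\mathcal O$ that contains $\nu$ and lies in the ball of radius $\varepsilon$ around $\nu$. For every $j\in I_k$ with $\nu^j\in O$, Eq. (5) with $(\mu',\nu')=(\hat\mu_j,\hat\nu^j)$ gives

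$$
V(\hat\mu_k|\hat\nu)^{1/2}\le s_k+d_j+\varepsilon. \tag{11}
$$

Let $p_k=\sum_{j\in I_k}\gamma_j\mathbf 1_O(\nu^j)$ be the total weight of these indices. By Eq. (9) and the Cauchy criterion, $p_k-\mathbb Q(O)\sum_{j\in I_k}\gamma_j\to0$. Hence $\liminf_kp_k\ge\mathbb Q(O)$, which is positive because $\nu\in\Sigma$. For large $k$, averaging Eq. (11) with the weights $\gamma_j/p_k$ yields

$$
V(\hat\mu_k|\hat\nu)^{1/2}\le s_k+\frac{s_k}{p_k}+\varepsilon.
$$

Letting $k\to\infty$ and then $\varepsilon\to0$ proves (ii), and the theorem. ∎

**Proof of Proposition 2.** Let $(X,X')$ be a $W_2$-optimal coupling of $\mu$ and $\mu'$. Put $Z_i=S_\mu^{\nu_i}(X)$ and $Z_i'=S_{\mu'}^{\nu_i}(X')$. Adding Eq. (2) for $(X,Z_i')$ and for $(X',Z_i)$ gives

$$
\|Z_i-Z_i'\|^2\le\mathbb E\langle X-X',Z_i-Z_i'\rangle.
$$

So $\|Z_i-Z_i'\|\le\|X-X'\|$, as in [3, 14]. Hence $W_2(G(\mu),G(\mu'))\le\sum_i\lambda_i\|Z_i-Z_i'\|\le W_2(\mu,\mu')$.

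By Eq. (4), the iterates satisfy $m(\mu_{k+1})=\bar m$ and $\hat\mu_{k+1}=\big(\sum_i\lambda_iS_{\hat\mu_k}^{\hat\nu_i}\big)\#\hat\mu_k$. For $\eta\in\mathcal B$, apply Eq. (3) with $\gamma=1$ to an optimal coupling of $\hat\mu_k$ and $\eta$, once for each $i$. Convexity of $\|\cdot\|^2$ gives

$$
W_2^2(\hat\mu_{k+1},\eta)\le W_2^2(\hat\mu_k,\eta)-\sum_i\lambda_iV(\hat\mu_k|\hat\nu_i).
$$

This proves condition (i) of Lemma 3, and summing with $\eta=\delta_0$ proves (ii). By Proposition 1, the sequence converges to a weak barycenter. Starting from a fixed point of $G$ gives the last claim. ∎

**Proof of Proposition 3.** Fubini's theorem applies below because $\|S_\mu^\nu\|_{L^2(\mu)}\le W_2(\delta_0,\nu)$. If $\mu$ is a weak barycenter, integrating the formula of Corollary 1 against $\mathbb Q$ gives Eq. (8).

Conversely, assume Eq. (8). Integrating it against $\mu$ gives $m(\mu)=\bar m$. Let $X\sim\mu$ and $\hat X=X-\bar m$. Eq. (2) for $\hat\mu,\hat\nu$ with $Z=0$, followed by Eq. (4) and $\mathbb E\hat X=0$, gives

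$$
V(\hat\mu|\hat\nu)\le\mathbb E\big\langle\hat X-S_{\hat\mu}^{\hat\nu}(\hat X),\hat X\big\rangle=\mathbb E\big\langle X-S_\mu^\nu(X),\hat X\big\rangle.
$$

By Eq. (8), the right-hand side has $\mathbb Q$-integral zero. Thus $V(\hat\mu|\hat\nu)=0$ for $\mathbb Q$-a.e. $\nu$, and by continuity for all $\nu\in\Sigma$. Proposition 1 concludes. ∎
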